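# The cost of continuity in approximation by half-spaces is quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that best approximation by linear combinations of $n$ characteristic functions of half-spaces can be matched, up to a constant factor and a small additive error, by a continuous method that uses about $dn^2$ of them. This holds in $\mathcal L_p$, $p\in[1,\infty)$, for every finite measure on $[0,1]^d$ and every set of functions with a $p$-integrable majorant. For $d\ge2$ a smooth weight is constructed for which order $dn^2$ is necessary. Consequently, requiring continuity can halve the exponent of a rate of approximation, and can do no worse. The same conclusion about exponents holds for one-hidden-layer ReLU networks.

**Keywords.** Near best approximation, continuous selection, rates of approximation, Heaviside perceptron networks, ReLU networks, nonlinear widths.

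## 1 Introduction

Kainen, Kůrková, and Vogt [10] proved that every function in $\mathcal L_p([0,1]^d)$, $p\in[1,\infty)$, has a best approximation by networks with $n$ Heaviside perceptrons. They also showed that for $p>1$ no choice of best approximations is continuous (see also [8], [9]). As they observed, lower bounds proved for continuous methods [3] therefore need not apply to these networks. This leaves the question of how much is gained by giving up continuity.

For wavelet approximation of the usual smoothness classes, nothing is gained in the rate [4]. For deep ReLU networks and Hölder classes, Yarotsky [16] showed that discontinuous selection of weights doubles the exponent. His construction needs unbounded depth.

Here we determine the largest possible gain for networks with one hidden layer. A continuous method with roughly $dn^2$ hidden units can always compete with best approximation by $n$ units (Theorem 3.1). Our main result is that this many units can be necessary (Theorem 4.1). In particular, already in the plane there are a smooth weight and a compact convex set of functions which networks approximate at the rate $n^{-\alpha}$, while no continuous method does better than $n^{-\alpha/2}$. We know of no earlier example in which continuity changes the exponent for such networks.

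## 2 Perceptron networks and continuous methods

Write $\Omega=[0,1]^d$, and let $\lambda$ be Lebesgue measure. Let $\vartheta$ be the characteristic function of $[0,\infty)$. The sets of functions on $\Omega$ computed by Heaviside units and by rectified linear units (ReLU) are

$$H_d=\{\vartheta(\mathbf v\cdot\mathbf x+b)\},\qquad R_d=\{(\mathbf v\cdot\mathbf x+b)\,\vartheta(\mathbf v\cdot\mathbf x+b)\},$$

where $\mathbf v\in\mathbb R^d$ and $b\in\mathbb R$. The letter $G$ stands for either set. By $span_nG$ we mean the linear combinations of at most $n$ elements of $G$, with no restriction on the coefficients.

Let $\mu$ be a finite Borel measure on $\Omega$. The distance in $\mathcal L_p(\mu)$ from $f$ to a set $M$ is written $\|f-M\|_p$. For $K\subseteq\mathcal L_p(\mu)$ put

$$E_n(K,G)=\sup_{f\in K}\|f-span_nG\|_p,\qquad E_n^c(K,G)=\inf_\phi\,\sup_{f\in K}\|f-\phi(f)\|_p,$$

where $\phi$ ranges over all continuous mappings $K\to span_nG$. A Heaviside unit is a bounded pointwise limit of combinations of two ReLU units, so

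$$E_{2n}(K,R_d)\le E_n(K,H_d).\tag{1}$$

For $0\le F\in\mathcal L_p(\mu)$ let $K_F=\{f:|f|\le F\}$. A set is *dominated* if it lies in some $K_F$.

The *pseudo-dimension* of a class of functions is the Vapnik–Chervonenkis dimension of its subgraphs. Below, $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. We use the following results.

**(A)** The pseudo-dimension of $span_nG$ is at most $Cdn\log(2n)$ [1].

**(B)** A class of $[0,1]$-valued measurable functions of pseudo-dimension at most $P$ has, in $\mathcal L_1$ of any probability measure, an $s$-net of at most $e(P+1)(2e/s)^P$ of its members, for $0<s\le1$ [6].

**(C)** For $p\in[1,2]$ there is a mapping $\iota$ of $\mathcal L_p$ into a Hilbert space with $\|\iota f-\iota g\|^2=\|f-g\|_p^p$ [14].

**(D)** Let $X$ be a set of $N$ points in a Hilbert space $\mathcal H$, and let $\delta\in(0,1)$. There is a mapping $a:\mathcal H\to\mathbb R^k$, $k\le C\delta^{-2}\log(2N)$, such that
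$$\|x-y\|\le|a(x)-a(y)|\le(1+\delta)\|x-y\|\qquad(x\in X,\ y\in\mathcal H).$$
This is proved in [13] for finite-dimensional $\mathcal H$. The general case follows on replacing $y$ by its projection on the span of $X$ together with its distance from that span.

**(E)** For such an $X$ there is also a 1-Lipschitz mapping $a:\mathcal H\to\mathbb R^k$, $k\le C\log(2N)$, with $a(0)=0$ and $|a(x)-a(x')|\ge\|x-x'\|/2$ on $X$. This is the Johnson–Lindenstrauss lemma [7] combined with Kirszbraun's extension theorem.

## 3 Existence of a continuous near best approximation

Cohen, DeVore, Petrova, and Wojtaszczyk [2] used (E) to bound nonlinear widths in Hilbert space by entropy numbers. We follow their plan of first encoding a function continuously by a few real numbers. In addition, we must compare the error with the best approximation error of each individual function, allow $p\neq2$, and decode into a network.

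**Theorem 3.1** *Let $\mu$ be a finite Borel measure on $\Omega$, $p\in[1,\infty)$, $0\le F\in\mathcal L_p(\mu)$, $n\ge1$, and $\delta,\varepsilon\in(0,1/2]$. There is a continuous mapping $\phi:K_F\to span_mG$ with the following properties, for all $f\in K_F$.*

*(i) If $p\le2$, then $m\le C\delta^{-2}dn^2\log(2n)\log(1/\varepsilon)$ and*
$$\|f-\phi(f)\|_p\le(1+\delta)\|f-span_nG\|_p+\varepsilon\|F\|_p.$$

*(ii) If $p>2$, then $m\le dn^2\exp\big(C_p(\log\log(8dn/\varepsilon))^2\big)$ and*
$$\|f-\phi(f)\|_p\le C_p\big(\|f-span_nG\|_p+\varepsilon\|F\|_p\big).$$

*All weights and biases of $\phi(f)$ can be chosen as continuous functions of $f$.*

The encoding is supplied by a lemma that uses only the pseudo-dimension. For $p>2$ it repeatedly applies the Mazur map about an improving center. This device comes from the theory of metric embeddings [11], [12].

**Lemma 3.2** *Let $\|F\|_p=1$, and let $M\subseteq\mathcal L_p(\mu)$ contain $0$ and have pseudo-dimension at most $P$, where $P\ge1$. There are a continuous mapping $y:K_F\to\mathbb R^k$, a number $s>0$, and elements $g_z\in M$, $z\in\mathbb R^k$, such that the following holds whenever $|z-y(f)|\le s$.*

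*(i) If $p\le2$, then $\|f-g_z\|_p\le(1+\delta)\|f-M\|_p+\varepsilon$. Here $k\le C\delta^{-2}P\log(1/\varepsilon)$.*

*(ii) If $p>2$, then $\|f-g_z\|_p\le C_p(\|f-M\|_p+\varepsilon)$. Here $k\le P\exp(C_p\log^2L)$, where $L=\log(8P/\varepsilon)$.*

**Proof.** For $R\ge1$ let $h^R$ be the pointwise truncation of $h$ to $[-RF,RF]$. On $\{F>0\}$ the functions $h^R/(RF)$, $h\in M$, take values in $[-1,1]$ and have pseudo-dimension at most $P$. After rescaling their range, (B) applies to them with the probability measure $d\nu=F^pd\mu$.

*(i)* Put $\eta=\varepsilon^p/8$. We first replace $M$ by a finite set. Since $0\in M$, only those $h\in M$ with $\|h\|_p\le2$ matter for the distance from $f\in K_F$. Set
$$\Lambda_f(h)=\int(|f-h|^p-|h|^p)\,d\mu.$$
On $\{|h|>RF\}$ the integrands for $h$ and for $h^R$ both have modulus at most $4|h|^p/R$. Hence $|\Lambda_f(h)-\Lambda_f(h^R)|\le32/R$. The mean value theorem also gives
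$$|\Lambda_f(h^R)-\Lambda_f(g^R)|\le8R^2\int\frac{|h^R-g^R|}{RF}\,d\nu.$$

Take $R=128/\eta$. By (B), the relevant $h$ fall into at most $\exp(CP\log(1/\varepsilon))$ groups, in each of which $\|h\|_p^p$ and every $\Lambda_f(h)$ vary by at most $\eta$. Let $\mathcal N$ contain one member of each group, and write $\Delta_g(f)=\|f-g\|_p^p$. Then
$$\min_{g\in\mathcal N}\Delta_g(f)\le\|f-M\|_p^p+2\eta\qquad(f\in K_F).\tag{2}$$

Apply (C), and then (D) to $\iota\mathcal N$ with $\delta/3$ in place of $\delta$. Define affine functions of $z=(u,r)$ by
$$\ell_g(u,r)=r-2u\cdot a(\iota g)+|a(\iota g)|^2.$$
For each $f$, the point $z=(a(\iota f),|a(\iota f)|^2)$ satisfies
$$\Delta_g(f)-\eta<\ell_g(z)<(1+\delta)\Delta_g(f)+\eta\qquad(g\in\mathcal N).\tag{3}$$
These finitely many conditions are open in $f$ and convex in $z$. A partition of unity therefore gives a continuous $y$ such that $z=y(f)$ satisfies (3).

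Choose $s$ so that each $\ell_g$ varies by at most $\eta$ over a distance $s$. Let $g_z\in\mathcal N$ minimize $\ell_g(z)$. If $|z-y(f)|\le s$, then (3) and (2) yield
$$\Delta_{g_z}(f)\le(1+\delta)\min_g\Delta_g(f)+4\eta\le(1+\delta)\|f-M\|_p^p+8\eta.$$
Taking $p$-th roots proves (i).

*(ii)* By (B), the set $\{h^1:h\in M\}$ has an $\varepsilon$-net $\mathcal N\subseteq K_F$ in $\mathcal L_p(\mu)$ whose cardinality $N$ satisfies $\log(2N)\le C_pPL$. Truncation does not increase the distance to $f\in K_F$, so
$$e(f):=\|f-\mathcal N\|_p+\varepsilon\le\|f-M\|_p+2\varepsilon.$$

Put $q=p/2$ and $\mathcal Mu=|u|^q\operatorname{sign}u$. The corresponding scalar inequalities and Hölder's inequality give
$$2^{1-q}\|u-v\|_p^q\le\|\mathcal Mu-\mathcal Mv\|_2\le q(\|u\|_p+\|v\|_p)^{q-1}\|u-v\|_p.\tag{4}$$

We construct continuous mappings $y_i:K_F\to\mathbb R^{k_i}$ with $|y_i|\le C_p(i+1)$, and $A_i$-Lipschitz mappings $c_i:\mathbb R^{k_i}\to K_F$, such that
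$$\|f-c_i(y_i(f))\|_p\le r_i\,e(f),$$
where $A_i,r_i\ge1$. Start with $y_0=0$, $c_0=0$, $k_0=A_0=1$, and $r_0=1/\varepsilon$.

Given step $i$, let $Y$ be a smallest $(\varepsilon^q/A_i)$-net of the range of $y_i$. Take $a$ from (E) for the set
$$\{\mathcal M(g-c_i(y)):g\in\mathcal N,\ y\in Y\}\subseteq\mathcal L_2(\mu).$$
Define
$$y_{i+1}(f)=\big(y_i(f),\ a(\mathcal M(f-c_i(y_i(f))))\big),\qquad s_g(y,u)=|u-a(\mathcal M(g-c_i(y)))|.$$
With $\tau=\varepsilon^q/\log(2N)$, let $\pi_g$ be the probabilities proportional to $\exp(-s_g/\tau)$, and put $c_{i+1}=\sum_g\pi_gg$. We may take $A_{i+1}=C_pA_i/\tau$. Since the entropy of $\pi$ is at most $\log N$,
$$\sum_g\pi_gs_g\le\min_gs_g+\varepsilon^q.$$

Evaluate these quantities at $y_{i+1}(f)$, and let $g_0\in\mathcal N$ be nearest to $f$. By (4), $s_{g_0}\le C_pr_i^{q-1}e(f)^q$. Moving $y_i(f)$ to a nearest point of $Y$ changes each $\mathcal M(g-c_i(y_i(f)))$ by at most $C_p\varepsilon^q$. So (E) and (4) give
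$$\|g-g_0\|_p^q\le C_p(s_g+s_{g_0}+\varepsilon^q).$$
Averaging with respect to $\pi$ and using Jensen's inequality, we see that $r_{i+1}=C_pr_i^{1-1/q}$ is admissible.

After $T=\lceil q\log L\rceil$ steps, $r_T\le C_p$. For $i<T$ we have $\log A_i\le C_pL^2$, and hence $\log card\,Y\le C_pk_iL^2$. Thus $k_{i+1}\le C_pL^2(k_i+P)$, which gives the stated bound for $k=k_T$.

Finally, take $y=y_T$ and $s=\varepsilon/A_T$. Choose $g_z\in M$ within $\|c_T(z)-M\|_p+\varepsilon$ of $c_T(z)$. Then
$$\|f-g_z\|_p\le2\|f-c_T(z)\|_p+\|f-M\|_p+\varepsilon,$$
and (ii) follows. □

**Proof of Theorem 3.1**

We may assume $\|F\|_p=1$. Apply the lemma to $M=span_nG$, with $P$ given by (A).

Take the barycentric subdivision of a locally finite triangulation of $\mathbb R^k$ of mesh at most $s$. Its vertices can be given $k+1$ colors so that no simplex has two vertices of the same color. Let $\beta_z$ be the piecewise linear hat function of the vertex $z$. The functions $(\beta_z-1/(2k+2))_+$ have sum at least $1/2$. Normalize them to a partition of unity $\gamma_z$, and set
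$$\phi(f)=\sum_z\gamma_z(y(f))\,g_z.$$
This mapping is continuous. Each value is a convex combination of at most $k+1$ networks satisfying the estimate of the lemma. Hence it satisfies that estimate too, and $m=(k+1)n$ units suffice.

To obtain continuous parameters, assign $n$ units to each color. The supports of the $\gamma_z$ of one color form a locally finite family of disjoint closed sets. On the support of $\gamma_z$, give these units the inner parameters of $g_z$, and $\gamma_z$ times its output weights. Extend the output weights by zero and the inner parameters by Tietze's theorem. □

## 4 Necessity of quadratically many units

The preceding method mixes whole networks, each with its own $n$ units. One might expect that units could be shared, or exchanged a few at a time. The next theorem shows that in general they cannot. We write $\mathcal L_p(w)$ when $d\mu=w\,d\lambda$.

**Theorem 4.1** *Let $d\ge2$ and $p\in[1,\infty)$. There is a weight $w\in\mathcal C^\infty(\Omega)$, positive wherever $x_d>0$, with the following property. For every positive integer $B$ there is a set $Q_B\subseteq\mathcal L_p(w)$, the image of $[-1,1]^{(d-1)B}$ under a linear mapping, such that*

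*(a) $Q_B\subseteq K_F$ for some $F$ with $\|F\|_p\le2$;*

*(b) $E_n(Q_B,H_d)\le12\cdot2^{-n/(4B)}$ for all $n\ge0$;*

*(c) $E_m^c(Q_B,H_d)\ge1/4$ for $m\le(d-1)B^2$, and $E_m^c(Q_B,R_d)\ge1/4$ for $m\le B^2/3$.*

To treat both kinds of unit together, let $\Pi$ be the space of constants when $G=H_d$, and the space of affine functions when $G=R_d$. Then $span_mG$ is contained in
$$\mathcal G_m=\Big\{\sum_{j=1}^mq_j\chi_j:\ q_j\in\Pi,\ \chi_j\in H_d\Big\}.$$
Put $D=(d-1)B$. Under either condition in (c),
$$\dim\Pi\cdot\frac{m}{2B+2}<\frac D2.\tag{5}$$

The proof rests on two lemmas. The first constructs small networks, which we call *combs*, realizing all binary patterns on $D$ balls. A network that vanishes on a certain open set must use either all the units of a comb or none of them.

**Lemma 4.2** *There are an open set $Z\subseteq(0,1)^d$, disjoint closed balls $X_1,\dots,X_D\subseteq(0,1)^d$ of equal radius, and functions $g_S\in span_{2B+2}H_d$, $S\subseteq\{1,\dots,D\}$, with these properties.*

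*(i) $|g_S|\le1$ on $\Omega$, and $g_S=0$ on $Z$. On $X_i$, the function $g_S$ equals $1$ if $i\in S$ and $0$ otherwise. The network defining $g_S$ vanishes on $[0,1]^{d-1}\times(\mathbb R\setminus(0,1))$.*

*(ii) For every $m$, each $v\in\mathcal G_m$ that vanishes a.e. on $Z$ is equal a.e. to a sum $\sum_Sq_Sg_S$, $q_S\in\Pi$, with at most $m/(2B+2)$ nonzero terms.*

**Proof.** Write $\mathbf x=(\mathbf x',x_d)$ and call $[0,1]^{d-1}$ the base. Choose interior points $\mathbf u_1,\dots,\mathbf u_{d-1}$ of the base, with first coordinates less than $1/4$, which together with any one vertex of the base are affinely independent. Choose disjoint closed intervals $I_1,\dots,I_B\subseteq(0.4,0.6)$ of positive length, with midpoints $y_b$. Identify $\{1,\dots,D\}$ with the set of pairs $(j,b)$, and mark the $D$ points $(\mathbf u_j,y_b)$.

For each $S$ we choose $B+1$ hyperplanes, called *axes*. Each is the graph of an affine function over the base.

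For each $b$ there is an affine function $a_{S,b}$ that vanishes at $\mathbf u_j$ exactly when $(j,b)\in S$, and vanishes at no vertex of the base. The graph of $y_b+c_{S,b}a_{S,b}$ is a *tooth axis* of $S$. Choose the nonzero numbers $c_{S,b}$ one after another, so small that the heights stay in $I_b$. By avoiding finitely many values at each choice, we arrange that all tooth axes have different heights over each vertex.

The *spine axis* of $S$ is the graph of $\beta_S+0.8x_1$, with distinct $\beta_S\in(0.1,0.11)$. It misses the marked points and crosses every tooth axis in the open cube. Choose the $\beta_S$ so that no spine axis contains the nonempty intersection of two tooth axes. Then each tooth axis of $S$ meets the spine axis of $S$ at some interior point of $\Omega$ that lies on no third axis. Fix a small open ball about this point whose closure lies in the open cube and meets no third axis.

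Thicken each axis $x_d=\ell(\mathbf x')$ to the slab $|x_d-\ell(\mathbf x')|\le\rho$. Up to a null set its characteristic function is
$$\vartheta(x_d-\ell+\rho)-\vartheta(x_d-\ell-\rho).$$
Let $g_S$ be the sum of these functions over the $B$ teeth of $S$, minus the one for its spine.

For small $\rho$ the following hold.

- The slabs miss the top and bottom of $\Omega$.
- The teeth of one comb are disjoint.
- All slabs are disjoint over a neighborhood of each vertex of the base.
- Each fixed ball meets only its own two slabs.
- A marked point lies in a slab only if it lies on its axis.

Call the interior of the intersection of a fixed ball with its two slabs a *lock*. Let $Z$ consist of all locks and all points of the open cube that lie in no slab. Let the $X_i$ be sufficiently small balls about the marked points. On a lock the tooth and the spine cancel, so (i) holds.

We claim that for small $\rho$, every hyperplane that meets the open cube but not $Z$ is a boundary hyperplane of a slab.

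The section of $\Omega$ by such a hyperplane lies in the union of the slabs, so it misses the top and bottom of $\Omega$. The hyperplane therefore separates them, and is the graph of an affine function $\tilde\ell$ with values in $[0,1]$ on the base.

Consider any sequence of such graphs with $\rho\to0$. A subsequence converges to a graph contained in the union of the axes, and hence to one axis $\ell$. Over each vertex of the base the axes have different heights. So eventually $|\tilde\ell-\ell|\le\rho$ at all vertices, and then on the whole base. It follows that for all sufficiently small $\rho$, each such graph lies in a single slab.

If $\tilde\ell$ is not one of $\ell\pm\rho$, then $|\tilde\ell-\ell|<\rho$ on the interior of the base. Take a lock of this slab. The slopes in the direction $x_1$ of the two axes at that lock differ by more than $0.6$. Hence the graph of $\tilde\ell$ crosses the other axis within $O(\rho)$ of the center of the fixed ball. For small $\rho$ the crossing point lies in the lock, and so in $Z$. This contradiction proves the claim.

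Now let $v$ be as in (ii). Collecting terms, write $v=q_0+\sum_jq_j\chi_j$ a.e., where the $q_j$, $j\ge1$, are nonzero and belong to at most $m$ distinct hyperplanes meeting the open cube. None of these hyperplanes meets $Z$. Otherwise $v$ would vanish on both sides of it near a point lying on no other, forcing $q_j=0$. Thus all of them are boundaries of slabs, and we may take the $\chi_j$ to be upper half-spaces.

Over an open subset of the base near a vertex, the slabs are disjoint and $v$ vanishes below, between, and above them. Therefore $q_0=0$, and the coefficients at the two boundaries of each slab cancel. So $v$ is a sum of characteristic functions of slabs with coefficients in $\Pi$.

Vanishing on the locks forces the coefficient of each tooth to be minus that of its spine. Hence $v=\sum_Sq_Sg_S$. Each nonzero term uses $2B+2$ hyperplanes that belong to no other comb, which proves (ii). □

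The second lemma passes from approximate to exact vanishing. As in the existence proof of [10], one takes limits of the half-spaces and then uses finite-dimensional linear algebra, so the coefficients need not be bounded.

**Lemma 4.3** *For every $m$ and $\eta>0$ there is $\gamma>0$ with the following property. If $h\in\mathcal G_m$ and $\int_Z\min(|h|,1)\,d\lambda\le\gamma$, then some $v\in\mathcal G_m$ vanishes a.e. on $Z$ and satisfies $\int_\Omega\min(|h-v|,1)\,d\lambda\le\eta$.*

**Proof.** Otherwise there are counterexamples $h_k=\sum_jq_{jk}\chi_{jk}$ tending to $0$ in measure on $Z$. Since $H_d$ is compact in $\mathcal L_1(\lambda)$ [5], we may assume that $\chi_{jk}\to\chi_j\in H_d$. Then $\tilde h_k=\sum_jq_{jk}\chi_j$ agrees with $h_k$ outside a set whose measure tends to $0$.

The functions $\tilde h_k$ lie in the finite-dimensional space $V=\sum_j\Pi\chi_j\subseteq\mathcal G_m$. Their restrictions to $Z$ tend to $0$ in measure, and hence in any norm on $V|_Z$. Let $U:V|_Z\to V$ be a linear right inverse of restriction. Then $v_k=\tilde h_k-U(\tilde h_k|_Z)$ vanishes a.e. on $Z$, and $h_k-v_k\to0$ in measure on $\Omega$. This is a contradiction. □

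**Proof of Theorem 4.1**

We first construct a weight for one value of $B$, and then combine these weights.

*Choice of constants.* For each choice of $\Pi$, take the largest $m$ allowed in (c). By Lemma 4.2 and (5), the members of $\mathcal G_m$ that vanish on $Z$ lie in finitely many linear spaces $V$. Each has dimension less than $D/2$ and consists of functions that are affine on every $X_i$. We make the following choices for both $\Pi$ at once.

Write $\langle h\rangle_i$ for the Lebesgue mean of $h$ over $X_i$. Write $[r]$ for the truncation of $r$ to $[-1,1]$, and put $T_ih=\langle[h]\rangle_i$. For each $V$ and each $J\subseteq\{1,\dots,D\}$ with $card\,J\ge D/2$, let
$$\mathcal C_{V,J}=\{(T_iv)_{i\in J}:\ v\in V,\ \langle\min(|v|,4)\rangle_i\le3\text{ for all }i\in J\}.$$

The restrictions of these $v$ to $\bigcup_{i\in J}X_i$ form a closed set in a space of dimension less than $card\,J$. This set is bounded, because an unbounded sequence of affine functions on a ball has a subsequence whose modulus tends to infinity a.e. The $T_i$ are Lipschitz, so $\mathcal C_{V,J}$ is a compact null set in $\mathbb R^J$.

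We can therefore choose $\mathbf c\in(-1/4,1/4)^D$ and $\zeta\in(0,1)$ such that
$$\max_{i\in J}|c_i-z_i|>2\zeta\qquad\text{for all }V,\ J,\text{ and }\mathbf z\in\mathcal C_{V,J}.\tag{6}$$
Take $\gamma$ from Lemma 4.3 for $\eta=\zeta\lambda(X_1)/4$.

*The weight.* Let $X=\bigcup_iX_i$, which is disjoint from $Z$. Put $\sigma=\gamma/2$, and choose a compact set $Z'\subseteq Z$ with $\lambda(Z\setminus Z')\le\gamma/2$. Using bump functions supported near $Z'$ and $X$, we obtain a strictly positive $w_B\in\mathcal C^\infty(\mathbb R^d)$ with
$$w_B=1\text{ on }Z',\qquad w_B=\frac{\sigma^p}{\lambda(X)}\text{ on }X,\qquad\int_{\Omega\setminus(Z\cup X)}w_B\,d\lambda\le\Big(\frac{2^{-D}\sigma}{D+3}\Big)^p.\tag{7}$$
Until the last step, norms are taken in $\mathcal L_p(w_B)$. Set
$$f_{\mathbf t}=\sum_{i=1}^Dt_i\,g_{\{i\}},\qquad Q_B=\{f_{\mathbf t}/\sigma:\mathbf t\in[-1,1]^D\}.$$
Then $f_{\mathbf t}=t_i$ on $X_i$ and $f_{\mathbf t}=0$ on $Z$. The majorant $\sum_i|g_{\{i\}}|$ has norm at most $2\sigma$ by (7). This proves (a).

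*Approximation without continuity.* Expand
$$t_i=-1+\sum_{l\ge1}2^{1-l}e_{il},\qquad e_{il}\in\{0,1\},$$
and put $S_l=\{i:e_{il}=1\}$. For $0\le r\le D$ the network
$$u=-g_{\{1,\dots,D\}}+\sum_{l=1}^r2^{1-l}g_{S_l}$$
has at most $4B(r+1)$ units. The difference $|f_{\mathbf t}-u|$ is $0$ on $Z$, at most $2^{1-r}$ on $X$, and at most $D+3$ elsewhere. By (7), $\|f_{\mathbf t}-u\|_p\le3\cdot2^{-r}\sigma$.

Given $n$, take $r=\lfloor n/(4B)\rfloor-1$. If $r<0$, use $u=0$ instead. If $r>D$, use $u=f_{\mathbf t}$, which has at most $4BD$ units. In every case (b) follows.

*Continuous approximation.* Let $\mathbf t\mapsto h_{\mathbf t}\in\mathcal G_m$ be continuous on $[-1,1]^D$. We shall find $\mathbf t$ with $\|f_{\mathbf t}-h_{\mathbf t}\|_p\ge\sigma/4$. By Brouwer's theorem there is a point $\mathbf t$ with
$$t_i=\big[(c_i-T_ih_{\mathbf t})/\zeta\big],\qquad i=1,\dots,D.\tag{8}$$
Write $h=h_{\mathbf t}$. We may assume that $\|f_{\mathbf t}-h\|_p\le\sigma$. Then $\int_{Z'}|h|\,d\lambda\le\sigma$, and so $\int_Z\min(|h|,1)\,d\lambda\le\gamma$. Lemma 4.3 gives a function $v$ in one of the spaces $V$ with
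$$\langle\min(|h-v|,4)\rangle_i\le\zeta\qquad\text{for all }i.\tag{9}$$

Let $J=\{i:\langle|h-t_i|\rangle_i\le1/2\}$, and take $i\in J$. Then $|T_ih-t_i|\le1/2$. If $t_i=1$, then (8) gives $T_ih<c_i<1/4$, which is impossible. The case $t_i=-1$ is excluded in the same way. So $|t_i|<1$, and (8) gives $|T_ih-c_i|<\zeta$. By (9),
$$|T_iv-c_i|<2\zeta,\qquad\langle\min(|v|,4)\rangle_i\le3/2+\zeta\le3.$$

In view of (6), this forces $card\,J<D/2$. Jensen's inequality on the remaining balls gives
$$\|f_{\mathbf t}-h\|_p^p\ge\frac{\sigma^p}{D}\sum_{i\notin J}\langle|h-t_i|\rangle_i^p\ge2^{-p-1}\sigma^p\ge(\sigma/4)^p.$$
This proves (c).

*One weight for all $B$.* The affine mapping $A_B(\mathbf x',x_d)=(\mathbf x',4^{-B}(1+x_d))$ carries $\Omega$ onto the band $4^{-B}\le x_d\le2\cdot4^{-B}$. These bands are disjoint.

Choose smooth functions $\theta_B(x_d)\ge0$ that equal $1$ on the $B$-th band and $0$ on all other bands, such that at each $x_d\in(0,1]$ at least one of them is positive. Put
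$$w=\sum_Ba_B\,\theta_B\cdot(w_B\circ A_B^{-1}),$$
where the $a_B>0$ are so small that the series converges in $\mathcal C^\infty(\Omega)$.

Transport $f_{\mathbf t}$, its majorant, and its approximants $u$ by $A_B$. By Lemma 4.2(i) they vanish on the part of $\Omega$ outside the band. On the band, the transported $\mathcal L_p(w_B)$-norm is a constant multiple of the $\mathcal L_p(w)$-norm. After rescaling $Q_B$ by this constant, (a) and (b) persist. So does (c), since a continuous family of networks on $\Omega$ restricts to such a family on the band. □

The first consequence is that the order $dn^2$ in Theorem 3.1(i) is optimal for Heaviside networks, up to the factor $\log(2n)$, at fixed small $\delta$ and $\varepsilon$.

**Corollary 4.4** *In the space $\mathcal L_p(w)$ of Theorem 4.1 the following hold.*

*(i) For each $n\ge32$ there is $F$ such that every continuous $\phi:K_F\to span_mH_d$ satisfying*
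$$\|f-\phi(f)\|_p\le\tfrac32\|f-span_nH_d\|_p+\tfrac1{20}\|F\|_p\qquad(f\in K_F)$$
*has $m>(d-1)\lfloor n/32\rfloor^2$.*

*(ii) If $\phi:\mathcal L_p(w)\to span_mG$ is continuous and $\|f-\phi(f)\|_p\le\Gamma\|f-span_nG\|_p$ for all $f$, then*
$$\Gamma\ge2^{\,n/(24\sqrt m)}/52.$$

**Proof.** For (i), take $B=\lfloor n/32\rfloor$ and $F$ from Theorem 4.1(a). On $Q_B$ the permitted error is at most $18\cdot2^{-8}+1/10<1/4$.

For (ii), take $B=\lceil\sqrt{3m}\,\rceil\le3\sqrt m$. Then $E_m^c(Q_B,G)\ge1/4$, while Theorem 4.1(b) and (1) give $E_n(Q_B,G)\le13\cdot2^{-n/(24\sqrt m)}$. □

Together, the two theorems determine the largest effect of continuity on rates.

**Corollary 4.5** *Let $p\in[1,\infty)$, $\alpha>0$, and $G=H_d$ or $R_d$.*

*(i) For every finite Borel measure $\mu$ on $\Omega$ and every dominated set $K\subseteq\mathcal L_p(\mu)$,*
$$E_n(K,G)=O(n^{-\alpha})\quad\text{implies}\quad E_n^c(K,G)\le n^{-\alpha/2+o(1)}.$$

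*(ii) If $d\ge2$, then $\mathcal L_p(w)$ contains a dominated, compact, convex, symmetric set $K$ such that*
$$E_n(K,G)=O(n^{-\alpha})\quad\text{and}\quad E_n^c(K,G)\ge\tfrac14(12n)^{-\alpha/2}\ \text{ for all }n\ge1.$$

**Proof.** For (i), apply Theorem 3.1 with $\delta=1/2$ and $\varepsilon=n^{-\alpha}/2$. It gives error $O(n^{-\alpha})$ with $m\le n^{2+o(1)}$ units.

For (ii), put
$$K=\Big\{\sum_{j\ge0}2^{-j\alpha}f_j:\ f_j\in Q_{2^j}\Big\}.$$
By Theorem 4.1(a), $K$ is dominated and is a continuous image of a product of compact cubes. It is also convex and symmetric.

Given $J\ge1$, approximate $f_j$ for $j<J$ with $\lceil4(\alpha+1)\rceil2^j(J-j)$ Heaviside units, and discard the other terms. This takes $O(2^J)$ units, and the error is at most
$$12\sum_{j<J}2^{-j\alpha}2^{-(\alpha+1)(J-j)}+2\sum_{j\ge J}2^{-j\alpha}=O(2^{-J\alpha}).$$
With (1), this proves the upper bound.

For the lower bound, choose $j$ with $3n\le4^j\le12n$. Since $2^{-j\alpha}Q_{2^j}\subseteq K$, Theorem 4.1(c) gives $E_n^c(K,G)\ge2^{-j\alpha}/4$. □

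## 5 Discussion

Lower bounds for continuous methods are usually obtained from nonlinear widths [3], and the last step of our fixed point argument is related to the width estimates for cubes used in [15]. Widths alone cannot give Theorem 4.1. The set $K$ of Corollary 4.5 lies within $O(n^{-\alpha})$ of an $n$-dimensional linear space, so its widths are no larger in order than $n^{-\alpha}$. The extra loss comes from Lemma 4.2. Outside the balls the targets are essentially zero, and a network that respects this must spend about $2B$ units for each comb. A discontinuous method picks a few of the $2^D$ combs, whereas a continuous Heaviside method must somewhere use about $D/2$ of them at once.

The factor two in the exponent agrees with the one found in [16], but its cause is different. There, deep networks extract many bits from a single weight. Here the depth is fixed, and the approximants in Theorem 4.1(b) are built from a fixed finite set of half-spaces.

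The weight in Theorem 4.1 is specially constructed. We do not know whether continuity can change the exponent for Lebesgue measure on the cube, where Corollary 4.5(i) shows only that it can at most halve it. We also leave open whether the logarithmic factors and the additive term in Theorem 3.1 can be removed.
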